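\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{\large\bf A Short Proof of Uniqueness and Stability for Phase Retrieval\\ from Statistical Phaseless Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf ABSTRACT}\end{center}
Chen, Liu, Sun, Wang and Zheng showed that the mean and covariance of a random Helmholtz field in the plane are stably determined by intensity statistics once two reference point sources are added. Their theorem rests on a lower bound for a determinant of Bessel functions. The known proof of that bound, due to Zhang, Guo, Li and Liu, uses Hankel asymptotics at high frequency, power series at low frequency, and numerical estimates of both remainders. We replace these steps by a single integration by parts, which gives
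\[
J_0(s)Y_0(t)-Y_0(s)J_0(t)\geqslant\frac{4\sin(t-s)}{\pi(s+t)},\qquad 0<s<t\leqslant s+\frac\pi2 .
\]
The theorem follows for all admissible parameters, with better constants.

\smallskip
{\bf keywords}: Stochastic Helmholtz equation; Phase retrieval; Bessel cross product; Sturm comparison

\section{Introduction}
Detectors often record the intensity of a wave but not its phase. A standard remedy is to let the wave interfere with a known one. For the inverse source problem, Zhang, Guo, Li and Liu \cite{ZGLL} did this with two reference point sources for each arc of a measurement circle. Chang, Guo and Zhao \cite{CGZ} adapted their method, and its analysis by expansions, to the biharmonic equation. Reference sources for far-field data appear in \cite{JLZ,ZGSW}, and approximate formulas with one spherical reference wave in \cite{NS}. Chen, Liu, Sun, Wang and Zheng \cite{CLSWZ} extended the method of \cite{ZGLL} to random sources.

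The model in \cite{CLSWZ} is the outgoing solution of
\[
\Delta u+k^2u=g+\sigma\dot W_x\quad\text{in }\mathbb R^2,
\]
where $\dot W_x$ is white noise and the real functions $g\in L^2$, $\sigma\in L^4$ are supported in $\Omega_0=(-a,a)^2$. It is understood in the mild sense of \cite{BCL}:
\begin{equation}\label{mild}
u(x,k)=\int_{\Omega_0}G_k(x,y)g(y)\,\mathrm dy+\int_{\Omega_0}G_k(x,y)\sigma(y)\,\mathrm dW_y,
\qquad G_k(x,y)=-\frac{\mathrm i}4H_0^{(1)}(k|x-y|).
\end{equation}
By the main theorem of \cite{CLSWZ} we mean its uniqueness and stability result for phase retrieval. This consists of the determinant bounds in Theorem~2.1 there and the resulting stability estimates in Theorems~2.3 and~2.4. The later sections of \cite{CLSWZ}, on integral equations and Bayesian inference, treat separate questions and are not considered here.

The difficulty lies in bounding one $2\times2$ determinant from below. For this, \cite{CLSWZ} refers to \cite[Theorem~3.1]{ZGLL}, which contains the only earlier proof we know. At high frequency that proof derives an error bound for the leading Hankel asymptotics and estimates the resulting six error terms in the determinant. At low frequency it starts afresh from the series of $J_0$ and $Y_0$ and evaluates a second remainder numerically. Stability of the covariance is then obtained in \cite{CLSWZ} by expanding the determinant and cofactors of a $3\times3$ system.

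The present proof differs in two ways.
\begin{itemize}
\item Both expansions are replaced by one exact identity whose remainder is nonnegative and can be dropped. It uses only Bessel's equation and the Wronskian. The constants $M=1-\frac7{20\tau}$ and $M^*=\frac49$ of \cite{CLSWZ,ZGLL} improve to $1$ and $\frac12$.
\item The covariance equations are kept in the matrix form $ASA^\top=F$. One bound on $A^{-1}$ then gives both stability estimates.
\end{itemize}

Section~\ref{sec2} sets up the retrieval formulas and gives the complete proof, and Section~\ref{sec3} concludes.

\section{Phase retrieval formulas}\label{sec2}
We use the configuration of \cite{CLSWZ}.
\begin{defn}
With $k^*=\pi/(30a)$, the admissible wavenumbers form the set $\mathbb K_N=[\pi/a,\infty)\cup\{k^*\}$.
\end{defn}
Put $\nu_n=n\pi/m$. For $j=1,\dots,m$ and $\ell=1,2$, the measurement arcs and reference points are
\[
\partial B_j=\{R(\cos\theta,\sin\theta):\nu_{2j-2}\leqslant\theta\leqslant\nu_{2j}\},\qquad
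z_{j,\ell}=\lambda_\ell R(\cos\nu_{2j-1},\sin\nu_{2j-1}),
\]
with $m,R,\lambda_\ell$ as in \eqref{par} below. Fix $j$, $k\in\mathbb K_N$ and $x=R(\cos\theta,\sin\theta)\in\partial B_j$, and write
\[
u=u(x,k),\qquad r_\ell=|x-z_{j,\ell}|,\qquad
v_\ell=u+G_k(x,z_{j,\ell})=u+\tfrac14\big(Y_0(kr_\ell)-\mathrm iJ_0(kr_\ell)\big).
\]
The vector $U=(\re u,\im u)^\top$ is Gaussian by \eqref{mild}, so all moments below are finite.

\medskip
\textbf{(PRP)}\ \ From the means, variances and covariances of $|u|^2,|v_1|^2,|v_2|^2$, find the mean $\mathcal E$ and the covariance matrix $S$ of $U$.
\medskip

Expanding $|v_\ell|^2$ gives, for every realization,
\begin{equation}\label{basic}
AU=w,\qquad
A=\begin{pmatrix}Y_0(kr_1)&-J_0(kr_1)\\Y_0(kr_2)&-J_0(kr_2)\end{pmatrix},\qquad
w_\ell=2\big(|v_\ell|^2-|u|^2\big)-\tfrac18\big|H_0^{(1)}(kr_\ell)\big|^2 .
\end{equation}

\subsection{Recovering expectation}
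The mean of \eqref{basic} is
\begin{equation}\label{mean}
A\mathcal E=\mathcal F,\qquad
\mathcal F_\ell=2\big(\E(|v_\ell|^2)-\E(|u|^2)\big)-\tfrac18\big|H_0^{(1)}(kr_\ell)\big|^2 .
\end{equation}

\subsection{Recovering variance and covariance}
Equating the covariance matrices of the two sides of \eqref{basic} gives
\begin{equation}\label{cov}
ASA^\top=F,
\end{equation}
where
\[
F_{pq}=4\big[\Cov(|v_p|^2,|v_q|^2)-\Cov(|u|^2,|v_p|^2)-\Cov(|u|^2,|v_q|^2)+\Var(|u|^2)\big].
\]
Let $\mathcal V=(S_{11},S_{22},S_{12})^\top$, and let $D$ be the matrix of the map $S\mapsto ASA^\top$ on symmetric matrices in these coordinates. Then \eqref{cov} reads $D\mathcal V=(F_{11},F_{22},F_{12})^\top$. Our $A$ and $D$ are exactly the matrices $A_{j,k}$ and $D_{j,k}$ of \cite{CLSWZ}.

\subsection{Phase retrieval algorithm}
The parameters prescribed in \cite{CLSWZ,ZGLL} are
\begin{equation}\label{par}
m\geqslant10,\quad\tau\geqslant6,\quad\lambda_1=\frac12,\qquad
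\begin{cases}
R=\tau a,\quad\lambda_2=\frac12+\frac{\pi}{2kR},&k\ne k^*,\\[2pt]
R=6a,\quad\lambda_2=-\frac32,&k=k^*.
\end{cases}
\end{equation}
Given noisy statistics $\E^\epsilon,\Var^\epsilon,\Cov^\epsilon$ of the intensities, one forms the vector $\mathcal F^\epsilon$ and the symmetric matrix $F^\epsilon$ by the formulas above. Solving \eqref{mean} and \eqref{cov} with these right-hand sides gives $\mathcal E^\epsilon$ and $S^\epsilon$, and hence $\mathcal V^\epsilon$.

\subsection{Stability of phase retrieval}
The following lemma covers large and small arguments at once.

\begin{lem}\label{key}
If $0<s<t\leqslant s+\pi/2$, then
\[
J_0(s)Y_0(t)-Y_0(s)J_0(t)\geqslant\frac{4\sin(t-s)}{\pi(s+t)} .
\]
\end{lem}
\begin{proof}
Let $y(r)=J_0(s)Y_0(r)-Y_0(s)J_0(r)$. By Bessel's equation and the Wronskian $J_0Y_0'-Y_0J_0'=2/(\pi r)$ \cite[\S3.63]{Watson},
\[
(ry')'+ry=0,\qquad y(s)=0,\qquad sy'(s)=2/\pi .
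\]
The function $\varphi(r)=\sin(t-r)/(t+r)$ is decreasing on $[s,t]$, with $\varphi(t)=0$ and $t\varphi'(t)=-1/2$. Differentiating $(t+r)\varphi=\sin(t-r)$ twice gives $\varphi''+\varphi=-2\varphi'/(t+r)$. Hence
\[
\big[r(y'\varphi-y\varphi')\big]'=-y\,\big[r(\varphi''+\varphi)+\varphi'\big]=\frac{t-r}{t+r}\,|\varphi'|\,y .
\]
Integrating over $[s,t]$, we obtain
\begin{equation}\label{identity}
y(t)=\frac{4\sin(t-s)}{\pi(s+t)}+2\int_s^t\frac{t-r}{t+r}\,|\varphi'(r)|\,y(r)\,\mathrm dr .
\end{equation}
Now $y$ is positive just to the right of $s$. It has no zero in $(s,s+\pi/2]$, since \eqref{identity} with $t$ equal to the first such zero would have a positive right-hand side. So the integral in \eqref{identity} is nonnegative.
\end{proof}

\begin{thm}\label{det}
Under \eqref{par}, for every $j$ and $x\in\partial B_j$,
\[
|\det A|>\begin{cases}1/(kR),&k\in\mathbb K_N\setminus\{k^*\},\\ 1/2,&k=k^*,\end{cases}
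\qquad\text{and}\qquad \det D=(\det A)^3 .
\]
In particular, \eqref{mean} and \eqref{cov} are uniquely solvable.
\end{thm}
\begin{proof}
Put $\rho_\ell=r_\ell/R$ and $c=\cos(\theta-\nu_{2j-1})$, so that $\rho_\ell^2=1-2c\lambda_\ell+\lambda_\ell^2$. Since $m\geqslant10$ and $\pi^2<10$,
\[
c\geqslant1-\frac{\pi^2}{200}>\frac{19}{20},\qquad \rho_1=\sqrt{\frac54-c}<\sqrt{\frac3{10}}<\frac35 .
\]
Let $d=k|r_1-r_2|$. The triangle inequality gives $d\leqslant kR|\lambda_1-\lambda_2|\leqslant\pi/2$. Lemma~\ref{key}, applied to $\{s,t\}=\{kr_1,kr_2\}$, therefore shows that
\begin{equation}\label{reduce}
|\det A|\geqslant\frac{2\sqrt3}{\pi kR(\rho_1+\rho_2)}\qquad\text{provided that } d\geqslant\frac\pi3 .
\end{equation}

\textbf{Case 1:} $k\ne k^*$. With $h=\pi/(2kR)\leqslant1/12$ we have $\rho_1^2-\rho_2^2=h(2c-1-h)>4h/5$. Thus $\rho_2<\rho_1<3/5$ and $\rho_1-\rho_2>2h/3$, that is, $d>\pi/3$. As $\rho_1+\rho_2<2\sqrt{3/10}$, \eqref{reduce} gives
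\[
|\det A|>\frac{\sqrt{10}}{\pi kR}>\frac1{kR}.
\]

\textbf{Case 2:} $k=k^*$. Here $kR=\pi/5$ and $\rho_2^2=13/4+3c$, so $12/5<\rho_2\leqslant5/2$. Thus $d>9\pi/25>\pi/3$ and $\rho_1+\rho_2<31/10$, and \eqref{reduce} gives
\[
|\det A|>\frac{100\sqrt3}{31\pi^2}>\frac12 .
\]

Finally, conjugating $A$ conjugates the map $S\mapsto ASA^\top$. Working over $\mathbb C$, we may therefore take $A$ triangular, with diagonal $\alpha,\beta$. In the coordinates $(S_{11},S_{12},S_{22})$ the map is then triangular with diagonal $\alpha^2,\alpha\beta,\beta^2$, so $\det D=(\alpha\beta)^3$.
\end{proof}

Since $M=1-\frac7{20\tau}<1$ and $M^*=\frac49<\frac12$, this contains both estimates of \cite[Theorem~2.1]{CLSWZ}, as well as \cite[Theorem~3.1]{ZGLL}.

\begin{rem}
Combining Green's identity with a first-zero argument is Sturm's comparison method; see \cite[Chapter~XV]{Watson} for its use with cylinder functions. What is particular to Lemma~\ref{key} is the choice of $\varphi$. The form of the bound was suggested by the classical representation of the cross product as a finite integral of $J_0$, which the proof does not need. Estimating $d$ through $r_1^2-r_2^2$ follows \cite{ZGLL}. The formula for $\det D$, found in \cite{CLSWZ} by expansion, is the standard one for a symmetric square.
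\end{rem}

Theorem~\ref{det} and the continuity of $A$ on the compact arc already bound $A^{-1}$, which is all that the stability statements of \cite{CLSWZ} require. The next lemma makes the bound explicit. We write $\|\cdot\|_F$ for the Frobenius norm.

\begin{lem}\label{inv}
Under \eqref{par}, $\|A^{-1}\|_F^2\leqslant\kappa$, where $\kappa=3kR$ for $k\neq k^*$ and $\kappa=12$ for $k=k^*$.
\end{lem}
\begin{proof}
Hankel's integral \cite[\S7.2]{Watson},
\[
H_0^{(1)}(t)=\sqrt{\frac2{\pi t}}\,\frac{\mathrm e^{\mathrm i(t-\pi/4)}}{\Gamma(1/2)}\int_0^\infty \mathrm e^{-\xi}\xi^{-1/2}\Big(1+\frac{\mathrm i\xi}{2t}\Big)^{-1/2}\mathrm d\xi,\qquad t>0,
\]
gives the classical bound $J_0^2(t)+Y_0^2(t)\leqslant2/(\pi t)$ on taking absolute values. So $\|A\|_F^2\leqslant\frac2{\pi kR}(\rho_1^{-1}+\rho_2^{-1})$, where $\rho_1\geqslant1/2$. For $k\ne k^*$ we have $\rho_2\geqslant1-\lambda_2\geqslant5/12$, whence $\|A\|_F^2\leqslant3/(kR)$. For $k=k^*$ we have $\rho_2>12/5$, whence $\|A\|_F^2\leqslant3$. Now use $\|A^{-1}\|_F=\|A\|_F/|\det A|$ and Theorem~\ref{det}.
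\end{proof}

Denote the data errors by
\begin{gather*}
\Delta^u=(\E^\epsilon-\E)(|u|^2),\qquad \Delta^v_\ell=(\E^\epsilon-\E)(|v_\ell|^2),\qquad \Delta^{uu}=(\Var^\epsilon-\Var)(|u|^2),\\
\Delta^{uv}_\ell=(\Cov^\epsilon-\Cov)(|u|^2,|v_\ell|^2),\qquad \Delta^{vv}_{p,q}=(\Cov^\epsilon-\Cov)(|v_p|^2,|v_q|^2).
\end{gather*}

\begin{thm}\label{stab}
Under \eqref{par}, for every $k\in\mathbb K_N$, every $j$ and every $x\in\partial B_j$,
\begin{align*}
\|\mathcal E^\epsilon-\mathcal E\|_2&\leqslant2\sqrt\kappa\,\sum_{\ell=1}^2\big(|\Delta^v_\ell|+|\Delta^u|\big),\\
\|\mathcal V^\epsilon-\mathcal V\|_2&\leqslant4\kappa\sum_{1\leqslant p\leqslant q\leqslant2}\big(|\Delta^{vv}_{p,q}|+|\Delta^{uv}_p|+|\Delta^{uv}_q|+|\Delta^{uu}|\big).
\end{align*}
\end{thm}
\begin{proof}
We have $\mathcal E^\epsilon-\mathcal E=A^{-1}(\mathcal F^\epsilon-\mathcal F)$ and $\mathcal F^\epsilon_\ell-\mathcal F_\ell=2(\Delta^v_\ell-\Delta^u)$, so Lemma~\ref{inv} gives the first estimate. The symmetric matrix $X=F^\epsilon-F$ has entries $X_{pq}=4(\Delta^{vv}_{p,q}-\Delta^{uv}_p-\Delta^{uv}_q+\Delta^{uu})$, and
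\[
\|\mathcal V^\epsilon-\mathcal V\|_2\leqslant\|S^\epsilon-S\|_F=\|A^{-1}XA^{-\top}\|_F\leqslant\kappa\|X\|_{\mathrm{op}}\leqslant\kappa\big(|X_{11}|+|X_{22}|+|X_{12}|\big).
\]
This gives the second.
\end{proof}

\begin{rem}
Theorem~\ref{stab} is \cite[Theorems~2.3 and~2.4]{CLSWZ} with explicit constants. The statements there are printed without absolute values on the data errors. These are necessary, since the errors may be negative, and they appear in the proofs given there.
\end{rem}

\section{Conclusion}\label{sec3}
The uniqueness and stability of statistical phase retrieval in \cite{CLSWZ} follow from identity \eqref{identity}, the law of cosines and elementary linear algebra. The geometry places the phase difference $k|r_1-r_2|$ of the two reference waves between $\pi/3$ and $\pi/2$, and Lemma~\ref{key} turns this into a determinant bound at every admissible frequency. Because the lemma involves none of the parameters \eqref{par}, it also applies to any other pair of reference points with $0<k|r_1-r_2|\leqslant\pi/2$.

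\end{document}
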